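# Conditional Mixing of MCMC Algorithms on Rarely Visited Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional mixing guarantees take the form of a dichotomy: on a set $S$ with a local functional inequality, either the sampler gives $S$ little mass, or its conditional law on $S$ is accurate. We show that the first alternative can be removed. Every set with a local Poincaré inequality contains a fixed core, carrying almost all of its target mass, on which Langevin Monte Carlo and Gibbs sampling mix conditionally in polynomial time, however rarely they visit it. With a memoryless stopping time, the bound is uniform over all initializations. Passing to a core is necessary. For uniform mixtures of $n$ unit Gaussians at distances at most $R$, the worst-case conditional mixing time on a whole Voronoi cell is $n^{\Theta(\log R)}$. For two Gaussians with a common anisotropic covariance, it can be $e^{\Omega(R^2)}$.

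## 1 Introduction

When a target $\pi\propto e^{-V}$ has several modes, Langevin Monte Carlo (LMC) may need exponential time to weight them correctly. It nevertheless reaches a law $\mu$ with small Fisher information $\mathrm{FI}(\mu\|\pi)=\int|\nabla\log\frac{\mu}{\pi}|^2d\mu$ in polynomial time [3]. Cheng, Wang, Zhang and Zhu [6] interpreted this as *conditional mixing*. If $\pi|S$ satisfies a log-Sobolev inequality with constant $\alpha$, then
$$\mu(S)\,\mathrm{KL}(\mu|S\,\|\,\pi|S)\le \mathrm{FI}(\mu\|\pi)/\alpha .$$
Hence either $\mu(S)$ is small or $\mu|S$ is close to $\pi|S$.

The first alternative is common. Take two unit Gaussians at distance $R$ and start at one mean. At polynomial times the other mode has mass $e^{-\Omega(R^2)}$, so the bound says nothing about half of the target. This leads to our question:

> *Does a sampler have the correct conditional law on the modes that it almost never visits?*

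The answer is yes after a small, fixed part of the mode is removed, and no in general otherwise. Our starting point is to reverse the divergence. Along Langevin dynamics, $\mathrm{KL}(\pi\|\mu_t)$ decreases at rate $\int|\nabla\log\frac{\mu_t}{\pi}|^2d\pi$, which weights each mode by its target mass. This alone does not give conditional mixing, because $\mu_t|S$ could concentrate on a $\pi$-negligible part of $S$. We show that the points responsible can be removed once, for all initializations simultaneously.

### 1.1 Main Contributions

1. Under a local Poincaré inequality, LMC mixes conditionally on a fixed core in polynomial time, with no condition on the mass it assigns there (Theorem 1). The result tolerates $L^2(\pi)$ gradient errors and needs no dissipativity.
2. If the removed set may depend on the run, conditional mixing holds in every Rényi divergence, with no dimension factor in continuous time (Theorem 2).
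3. For isotropic Gaussian mixtures, we prove matching quasi-polynomial upper and lower bounds on whole Voronoi cells (Theorems 3 and 4). Without isotropy the time can be exponential (Proposition 3).
4. For Gibbs sampling, we prove a core theorem and characterize when no core is needed (Theorems 5 and 6).

## 2 Related Work

The closest work is [6], which introduced conditional mixing and studied Gaussian mixtures on Voronoi cells. All its guarantees have a small-mass alternative. Under a local Poincaré inequality they also depend polynomially on $\chi^2(\mu_0\|\pi)$, which is typically exponential in the dimension. The Fisher information bound of [3] has since been improved using the proximal sampler [5, 8], and lower bounds appear in [7]. Liu et al. [11] developed an analogous theory for reversible chains. These results measure error under the sampler's own law, so conditioning on $S$ costs a factor $1/\mu(S)$. When $\mu(S)$ is constant, the algorithms of [5, 8] have better polynomial rates than ours.

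Several ingredients are borrowed. Taking the logarithm of a positive supersolution goes back to Moser [13], and for Markov kernels to Donsker and Varadhan [9]. Bounding entropy decrease by the Dirichlet form of a square root is due to Miclo [12]. Geometric stopping and the removal of bad starting points are familiar from local clustering [1]. Score errors are controlled through the stationary process in [10], for data-based initialization.

## 3 Conditional Mixing without a Mass Condition

For a set $A$ of positive mass under $\mu$ and $\pi$, write
$$\mathrm{err}_A(\mu)=\mathrm{TV}(\mu|A,\ \pi|A).$$
Throughout, $c,C>0$ are universal constants, and inner products and norms of functions are in $L^2(\pi)$. For Markov kernels $P,K$, put
$$b(P,K)=\int \mathrm{KL}\big(P(x,\cdot)\,\|\,K(x,\cdot)\big)\,d\pi(x).$$
If $\pi P=\pi$, the chain rule gives $b(P^j,K^j)\le j\,b(P,K)$.

**Definition 1 (Access).** Let $\kappa\ll\pi$ be a probability measure. A set $A$ has *$p$-access to $\kappa$ under $K$* if $K(x,G)\ge p$ for every $x\in A$ and every $G$ with $\kappa(G)\ge1/2$.

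Our first proposition turns access into conditional mixing. Here $P$ is an ideal chain and $K$ is the algorithm. The mass $\mu(A)$ does not appear.

**Proposition 1.** *Let $\pi P=\pi$ and $b(P,K)\le b<\infty$. Suppose $\mu$ and $\mu K$ have positive densities $u$ and $u'$ with respect to $\pi$, and $\log_+(u'/u)\in L^1(\pi)$. Let $A$ have $p$-access to $\kappa$ under $K$, and let $m$ be a median of $u'$ under $\kappa$. Then*
$$\pi(A)\,\mathrm{err}_A(\mu)^2\le\int_A\big(\sqrt{u/m}-1\big)^2d\pi\le\frac1p\Big(2b+\int\log\frac{u'}{u}\,d\pi\Big).\tag{1}$$

The second proposition shows that a local Poincaré inequality gives access from almost all of $S$.

**Proposition 2.** *Let $P$ be $\pi$-reversible and positive semidefinite. Suppose $\int\mathrm{KL}(P(x,\cdot)\|\pi)\,d\pi(x)\le\mathcal I$ and*
$$\pi(S)\,\mathrm{Var}_{\pi|S}f\le\Gamma\,\langle f,(I-P)f\rangle\qquad\text{for all }f\in L^2(\pi).\tag{2}$$
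*Let $\eta>0$, let $n_0\ge400\Gamma\mathcal I/\eta^2$ be a positive integer, and suppose $n_0\,b(P,K)\le\eta^2/400$. Then there are $1\le j\le n_0$ and $A\subseteq S$ such that $\pi(S\setminus A)\le\eta$ and $A$ has $(\eta/8)$-access to $\pi|S$ under $K^j$.*

We call $A$ a *core* of $S$. Both propositions are proved in Appendix A.

## 4 Conditional Mixing for Langevin Monte Carlo

We fix the setting in Subsection 4.1, give general rates in Subsection 4.2, and study Gaussian mixtures in Subsection 4.3.

### 4.1 Preliminaries

**Target.** We assume that $V\in C^2(\mathbb R^d)$ and
$$\mathbb E_\pi|\nabla V|^2\le Ld,\qquad \mathbb E_\pi\|\nabla^2V\|_F^2\le L^2d,\qquad \operatorname{tr}\mathrm{Cov}(\pi)\le\sigma^2d .$$
The first two bounds hold if $\nabla V$ is $L$-Lipschitz. As in [6], $\mathrm{PI}_S(\rho)$ means that $\rho\,\mathrm{Var}_{\pi|S}f\le\mathbb E_{\pi|S}|\nabla f|^2$ for smooth $f$.

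**Algorithm.** Let $P_t$ be the semigroup of $dX_t=-\nabla V(X_t)dt+\sqrt2\,dB_t$. Let $Q$ be the kernel of LMC,
$$Z_{k+1}=Z_k-h\,g(Z_k)+\sqrt{2h}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I),$$
where $g$ is a measurable estimate of $\nabla V$. Write $\mu_k=\mu_0Q^k$ and
$$\delta=L^2dh+\mathbb E_\pi|g-\nabla V|^2 .$$

**Memoryless stopping.** Let $\tau$ be an independent exponential variable with mean $T$, and let $\nu_T$ be the law of $Z_{\lceil\tau/h\rceil}$. This is also the long-run law of LMC with restarts from $\mu_0$ at rate $1/T$. Shifting the geometric series that defines $\nu_T$ gives
$$\nu_TQ^k\le e^{kh/T}\nu_T .\tag{3}$$
By $h=0$ we mean the exact diffusion. In that case $\delta=0$, $\nu_T$ is the law of $X_\tau$, and $\nu_TP_t\le e^{t/T}\nu_T$.

### 4.2 Rates of convergence

#### 4.2.1 Mixing on a fixed core

**Theorem 1.** *Assume $\mathrm{PI}_S(\rho)$. Let $0<\eta\le\pi(S)/2$, $0\le h\le1/\rho$, and $\tilde d=d\log(3+3\sigma^2(L+\rho))$. There is a set $A\subseteq S$ with $\pi(S\setminus A)\le\eta$, independent of the initialization and the running time, with the following properties.*

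*(a) For every initial law and every $T>0$,*
$$\mathrm{err}_A(\nu_T)^2\le\frac{C\tilde d}{\rho\eta^4}\Big(\frac1T+\delta\Big).$$

*(b) If $h>0$ and $\mu_0$ has a positive density, then for every $N\ge1$,*
$$\frac1N\sum_{k=0}^{N-1}\mathrm{err}_A(\mu_k)^2\le\frac{C\tilde d}{\rho\eta^4}\Big(\frac{\mathrm{KL}(\pi\|\mu_0)}{Nh}+\delta\Big).$$

The proof is in Appendix B. With exact gradients, part (a) gives error $\varepsilon$ in $\tilde O\big((1+L/\rho)^2d^3/(\eta^8\varepsilon^4)\big)$ expected steps. Part (b) shows that the same phenomenon occurs at most deterministic times. Its initialization term is polynomial: for $\mu_0=\mathcal N(x_0,I/L)$, the Gaussian log-Sobolev inequality gives $\mathrm{KL}(\pi\|\mu_0)\le\frac L2\mathbb E_\pi|X-x_0|^2$.

Theorem 1 is informative even for $S=\mathbb R^d$. Cao et al. [4] showed that Langevin dynamics with an $L^2(\pi)$-accurate score can remain far from a Gaussian target for exponential time. Part (a) shows that LMC can fail in this way only by placing mass outside one fixed set of target probability at least $1-\eta$.

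#### 4.2.2 Mixing in Rényi divergence

The extension of conditional mixing to Rényi divergence was left open in [6]. It holds once a small set is removed.

**Theorem 2.** *Assume $\mathrm{PI}_S(\rho)$ and $0\le h\le1/\rho$. For every initial law, $T>0$ and $\varepsilon\in(0,1]$, there is $G\subseteq S$ such that*
$$\pi(S\setminus G)\le\frac{C}{\rho\varepsilon^2}\Big(\frac1T+\delta\Big)$$
*and, whenever $\pi(G)>0$,*
$$e^{-\varepsilon}\le\frac{d(\nu_T|G)}{d(\pi|G)}\le e^{\varepsilon}.$$

Unlike the core in Theorem 1, the set $G$ depends on the initialization and on $T$.

### 4.3 Case Study: Gaussian mixtures with a common covariance

**Target and partition.** Let $\pi=\sum_kw_k\gamma_k$ be a mixture of $n$ Gaussians $\gamma_k=\mathcal N(\theta_k,\Sigma)$, and let $w=\min_kw_k$. Gradients are exact in this subsection. Following [6], consider the Voronoi cell
$$S=\{x:\gamma_i(x)\ge\gamma_k(x)\text{ for all }k\}.$$

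**Local Poincaré inequality.** The cell is convex, and $w_i\gamma_i\le\pi\le\gamma_i$ on it. The Bakry–Émery and Holley–Stroock criteria [2] give $\mathrm{PI}_S(w_i/\|\Sigma\|)$. So Theorem 1 yields polynomial conditional mixing on a core of every cell whose target mass is at least inverse polynomial.

**Whole cells.** We now ask whether the core can be replaced by $S$. In the isotropic case, quasi-polynomial time suffices.

**Theorem 3.** *Let $\Sigma=I$ and $\varepsilon\in(0,1)$, and start from a point $x_*$. Let $R\ge2$ satisfy*
$$R\ge\max_k|\theta_k-\theta_i|,\qquad R\ge|x_*-\theta_i|,\qquad R^2\ge d+\log\frac1{\varepsilon\pi(S)} .$$
*Put $\Lambda=(2/w)^{C\log R}/(\varepsilon^2\pi(S))$. If $T\ge\Lambda$ and $0\le h\le1/\Lambda$, then $\mathrm{err}_S(\nu_T)\le\varepsilon$.*

The exponent is optimal up to a constant, already for the diffusion.

**Theorem 4.** *Let $n$ be sufficiently large and $n\le R\le\exp(n^{1/25})$. There are a uniform mixture of $n$ unit Gaussians in $\mathbb R^n$, a cell $S$ with $\pi(S)\ge1/(2n)$, and a point $x_*$, with $x_*$ and all means within distance $R$ of that cell's mean, such that the diffusion started at $x_*$ satisfies*
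$$\mathrm{err}_S(\nu_T)\ge0.9\qquad\text{for all }0<T\le n^{c\log R}.$$

The construction places competing means at $\Theta(\log R)$ distance scales. To reach the cell's own mean, the diffusion must avoid capture at every scale, which has probability $n^{-\Omega(\log R)}$.

Without isotropy, the drift itself can carry a point out of its cell.

**Proposition 3.** *Let $\pi=\frac12\mathcal N(\theta,\Sigma)+\frac12\mathcal N(-\theta,\Sigma)$, where $\Sigma=\mathrm{diag}(1,\frac12)$ and $\theta=(R,R/2)$. Let $S$ be the cell of $\theta$. For large $R$, the diffusion started at $(-20R,21R)$ satisfies $\mathrm{err}_S(\nu_T)\ge0.9$ for all $0<T\le e^{cR^2}$.*

Here $\pi(S)=1/2$ and $\mathrm{PI}_S(1/2)$ holds, so one cannot take $A=S$ in Theorem 1. These three results are proved in Appendix C.

## 5 Conditional Mixing for Gibbs Sampling on Finite States

Let $P$ be the lazy Gibbs sampler for a positive distribution $\pi$ on $\{0,1\}^d$. For an integer $N\ge1$, put
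$$K_N=\frac1{N+1}\sum_{k\ge0}\Big(\frac N{N+1}\Big)^kP^k,\qquad \nu_N=\mu_0K_N .$$
Thus $\nu_N$ is the law after a geometric number of steps with mean $N$.

**Theorem 5.** *Suppose that the chain on $S$ obtained by rejecting moves out of $S$ has spectral gap at least $\alpha\in(0,1]$. For $0<\eta\le\pi(S)/2$, there is $A\subseteq S$ with $\pi(S\setminus A)\le\eta$ such that, for all $\mu_0$ and $N$,*
$$\mathrm{err}_A(\nu_N)^2\le\frac{Cd}{\alpha\,\eta^3\,\pi(S)\,N}.$$

Theorem 1 of [6] has the same gap assumption. Its bound includes a small-mass alternative and the factor $\chi^2(\mu_0\|\pi)$, both of which are absent here.

Access also determines when the whole set mixes. Let $p_M$ be the largest $p$ for which $S$ has $p$-access to $\pi|S$ under $K_M$, and put $a_S=\min_{M\ge1}M/p_M$. Let $N_S$ be the least positive integer such that $\mathrm{err}_S(\nu_N)\le1/4$ for all $N\ge N_S$ and all $\mu_0$.

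**Theorem 6.** *For every nonempty $S$, we have $\sqrt{a_S/8}\le N_S\le\lceil32a_S/\pi(S)\rceil$.*

Both proofs are in Appendix D.

## 6 Conclusions

Conditional mixing does not require the sampler to visit a mode often. It requires that the points being conditioned on can reach the bulk of the mode, and a local Poincaré inequality guarantees this for almost all of them. The remaining points can make mixing on a whole cell superpolynomially slow, even for isotropic Gaussian mixtures. We have not optimized the exponents in Theorem 1, and the optimal dependence on $\eta$ and $d$ remains open.

## Appendix A. Proofs of results in Section 3

We use three standard inequalities for probability measures $\mathsf P,\mathsf K$:

- the variational inequality $\mathbb E_{\mathsf P}\psi\le\mathrm{KL}(\mathsf P\|\mathsf K)+\log\mathbb E_{\mathsf K}e^\psi$;
- the Hellinger bound $\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf K})^2\le\mathrm{KL}(\mathsf P\|\mathsf K)$;
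- Le Cam's inequality $\mathrm{TV}(\mathsf P,\mathsf K)^2\le1-(\int\sqrt{d\mathsf P\,d\mathsf K})^2$.

### A.1 Proof of Proposition 1

Choose versions of $u,u'$ with values in $(0,\infty)$. Let $\mathsf P=\pi(dx)P(x,dy)$ and $\mathsf K=\pi(dx)K(x,dy)$, so that $\mathrm{KL}(\mathsf P\|\mathsf K)\le b$. Define
$$\psi(x,y)=\frac12\log\frac{u(x)}{u'(y)},\qquad \Delta(x,y)=\log\frac{u(x)}{u(y)}=2\psi(x,y)+\log\frac{u'(y)}{u(y)} .$$
Then $\mathbb E_{\mathsf K}e^{2\psi}=\int(1/u')\,d(\mu K)=1$. The variational inequality shows that $\psi_+$ is $\mathsf P$-integrable, and hence so is $\Delta_+$.

Let $\Delta_M$ be defined like $\Delta$, with $\log u$ clipped to $[-M,M]$. Both marginals of $\mathsf P$ are $\pi$, so $\mathbb E_{\mathsf P}(\Delta_M)_+=\mathbb E_{\mathsf P}(\Delta_M)_-$. Since $(\Delta_M)_\pm\uparrow\Delta_\pm$, the function $\Delta$ is integrable and
$$\mathbb E_{\mathsf P}\Delta=0.\tag{4}$$
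Thus $\mathbb E_{\mathsf P}\psi=-\frac12\int\log(u'/u)\,d\pi$. The variational inequality also gives $\mathbb E_{\mathsf K}e^\psi\ge1+\mathbb E_{\mathsf P}\psi-b$. Therefore
$$\mathbb E_{\mathsf K}(e^\psi-1)^2=2-2\,\mathbb E_{\mathsf K}e^\psi\le2b+\int\log\frac{u'}u\,d\pi .$$

Fix $x\in A$. Take $G=\{u'\le m\}$ if $u(x)\ge m$, and $G=\{u'\ge m\}$ otherwise. In both cases $K(x,G)\ge p$, and for $y\in G$,
$$(e^{\psi(x,y)}-1)^2\ge\big(\sqrt{u(x)/m}-1\big)^2 .$$
Integrating proves the second inequality in (1).

Finally, $f=\sqrt{d(\mu|A)/d(\pi|A)}$ is a unit vector in $L^2(\pi|A)$, and $\sqrt{u/m}$ is a multiple of it on $A$. Hence
$$\mathbb E_{\pi|A}\big(\sqrt{u/m}-1\big)^2\ge\min_{s\in\mathbb R}\mathbb E_{\pi|A}(sf-1)^2=1-(\mathbb E_{\pi|A}f)^2\ge\mathrm{err}_A(\mu)^2 .\qquad\square$$

### A.2 Proof of Proposition 2

Under any probability measure, $\mathrm{Ent}f\ge\mathrm{Var}\sqrt f$. Apply this under $P(y,\cdot)$ and integrate over $y\sim\pi$. For a density $f$ of finite entropy, we obtain
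$$\mathrm{Ent}_\pi f-\mathrm{Ent}_\pi Pf\ge\langle\sqrt f,(I-P^2)\sqrt f\rangle\ge\langle\sqrt f,(I-P)\sqrt f\rangle .$$

Let $f_{j,x}$ be the density of $P^j(x,\cdot)$ with respect to $\pi$. It exists for all $j\ge1$ outside a $\pi$-null set of $x$, which we discard. Reversibility gives $f_{j+1,x}=Pf_{j,x}$. Put
$$v_j(x)=\pi(S)\,\mathrm{Var}_{\pi|S}\sqrt{f_{j,x}} .$$
By (2) and telescoping, $\sum_{j\ge1}\int v_j\,d\pi\le\Gamma\mathcal I$. Choose $j\le n_0$ with $\int v_j\,d\pi\le\eta^2/400$. The function $\chi(x)=\mathrm{KL}(P^j(x,\cdot)\|K^j(x,\cdot))$ also has integral at most $\eta^2/400$. Define
$$A=\big\{x\in S:\ P^j(x,S)\ge\eta/2+100\,(v_j(x)+\chi(x))\big\},\qquad B=S\setminus A .$$
Since $P^j$ is positive semidefinite and fixes constants,
$$\pi(B)^2\le\langle1_B,P^j1_B\rangle\le\int_BP^j(x,S)\,d\pi\le\frac\eta2\pi(B)+\frac{\eta^2}2 .$$
Hence $\pi(B)\le\eta$.

Now fix $x\in A$ and $G\subseteq S$ with $\pi(G)\ge\pi(S)/2$. Write $\beta=P^j(x,S)$ and $a=\mathbb E_{\pi|S}\sqrt{f_{j,x}}$. Then $a^2\pi(S)=\beta-v_j(x)\ge0.99\beta$. The triangle inequality in $L^2(\pi)$ gives
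$$\sqrt{P^j(x,G)}\ge a\sqrt{\pi(G)}-\sqrt{v_j(x)}\ge0.6\sqrt\beta .$$
By the Hellinger bound, $\sqrt{K^j(x,G)}\ge0.6\sqrt\beta-\sqrt{\chi(x)}\ge0.5\sqrt\beta$. So $K^j(x,G)\ge\beta/4\ge\eta/8$. $\square$

## Appendix B. Proofs of results in Subsection 4.2

**Lemma 1.** *In the setting of Subsection 4.1:*

1. *$b(P_h,Q)\le h\delta/2$.*
2. *If $\mathrm{PI}_S(\rho)$ holds and $r\ge1/\rho$, then $P_r$ satisfies (2) with $\Gamma=4$.*
3. *If $r\ge1/\rho$, then $\int\mathrm{KL}(P_r(x,\cdot)\|\pi)\,d\pi\le\tilde d$.*

*Proof.* Let $X$ be the stationary diffusion. We use the standard facts that $P_t$ is self-adjoint and that its Dirichlet form is $\|\nabla f\|^2$ on $W^{1,2}(\pi)$ [2]. We also use Girsanov's bound: the KL divergence between path laws with noise $\sqrt2\,dB$ is at most one quarter of the integrated squared drift difference, averaged under the first law.

(1) We have $\mathbb E(f(X_t)-f(X_0))^2=2\langle f,(I-P_t)f\rangle\le2t\|\nabla f\|^2$. Applying this to each $\partial_iV$ gives
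$$b(P_h,Q)\le\frac14\int_0^h\mathbb E|\nabla V(X_t)-g(X_0)|^2dt\le\frac12\int_0^h\big(2tL^2d+\mathbb E_\pi|g-\nabla V|^2\big)dt=\frac{h\delta}2 .$$

(2) Applying $\mathrm{PI}_S(\rho)$ to $P_{r/2}f$ gives
$$\pi(S)\,\mathrm{Var}_{\pi|S}f\le2\|f-P_{r/2}f\|^2+\frac2\rho\|\nabla P_{r/2}f\|^2 .$$
For $\lambda\ge0$, both $(1-e^{-\lambda r/2})^2$ and $r\lambda e^{-\lambda r}$ are at most $1-e^{-\lambda r}$. The claim follows from the spectral theorem.

(3) By data processing, it suffices to treat $t=1/(L+\rho)\le r$. Let $\phi(x,\cdot)$ be the density of $\mathcal N(x,2tI)$, and let $H(\pi)$ be the differential entropy of $\pi$. Girsanov's bound against Brownian motion gives
$$\int\mathrm{KL}(P_t(x,\cdot)\|\pi)\,d\pi\le\frac{tLd}4+\log\max\phi+H(\pi).$$
Since $H(\pi)\le H(\mathcal N(0,\sigma^2I))$, this is at most $\frac d4+\frac d2\log\frac{e\sigma^2}{2t}\le\tilde d$. $\square$

In the next two proofs, set
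$$r=h\lceil1/(\rho h)\rceil\in[1/\rho,2/\rho],\qquad P=P_r,\qquad K=Q^{r/h},\qquad b=r\delta/2 .$$
By Lemma 1, $b(P,K)\le b$. When $h=0$, take $r=1/\rho$ and $K=P$.

**Proof of Theorem 1.** Let $n_0=\lceil1600\tilde d/\eta^2\rceil$. If $n_0b>\eta^2/400$, both claimed bounds exceed $1$ for large $C$, and we take $A=S$.

Otherwise, Proposition 2 gives a core $A$ with $(\eta/8)$-access under $K^j$, where $t:=jr\le2n_0/\rho$. Moreover, $\pi(A)\ge\eta$ and $b(P^j,K^j)\le t\delta/2$. Proposition 1 and (3) give
$$\mathrm{err}_A(\nu_T)^2\le\frac{8t}{\eta^2}\Big(\delta+\frac1T\Big),$$
which proves (a).

For (b), let $J=t/h$ and $E_k=\mathrm{KL}(\pi\|\mu_k)$. We may assume $E_0<\infty$. The chain rule and Lemma 1 give $E_{k+1}\le E_k+h\delta/2$, so every $\log(d\mu_k/d\pi)$ is $\pi$-integrable. By Proposition 1,
$$\mathrm{err}_A(\mu_k)^2\le\frac8{\eta^2}\,(t\delta+E_k-E_{k+J}).$$
Since $E_k\ge0$, telescoping yields
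$$\frac1N\sum_{k<N}(E_k-E_{k+J})\le\frac1N\sum_{k<\min(N,J)}E_k\le\frac{tE_0}{Nh}+\frac{t\delta}2 .$$
This proves (b). $\square$

**Proof of Theorem 2.** We may assume $a:=r/T\le1$, since otherwise the mass bound is trivial. Use the notation of Appendix A.1 with $\mu=\nu_T$.

By (3), $\mathbb E_{\mathsf K}e^\Delta=\int(u'/u)\,d\pi\le e^a$. By (4) and the variational inequality, $\mathbb E_{\mathsf K}e^{\Delta/2}\ge e^{-b}$. Hence
$$\mathbb E_{\mathsf K}(e^{\Delta/2}-1)^2\le2(a+b).$$
The function $\varphi=\min(1,\Delta^2)$ satisfies $\varphi\le7(e^{\Delta/2}-1)^2$ and $e^\varphi\le1+2\varphi$. The variational inequality therefore gives $\mathbb E_{\mathsf P}\varphi\le29(a+b)$.

Let $m$ be a median of $u$ under $\pi|S$, and let $f$ be $\log(u/m)$ clipped to $[-1,1]$. A mean and a median differ by at most one standard deviation. Together with Lemma 1, this gives
$$\int_Sf^2d\pi\le2\pi(S)\,\mathrm{Var}_{\pi|S}f\le4\,\mathbb E_{\mathsf P}(f(x)-f(y))^2\le16\,\mathbb E_{\mathsf P}\varphi .$$
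Take $G=\{x\in S:|\log(u(x)/m)|\le\varepsilon/2\}$. Markov's inequality bounds $\pi(S\setminus G)$. Any two values of $u$ on $G$ have ratio at most $e^\varepsilon$, which gives the density bound. $\square$

## Appendix C. Proofs for Gaussian mixtures

In C.1 and C.2, $\Sigma=I$ and the cell's mean is at the origin. Define
$$z_k(x)=\langle\theta_k,x\rangle-\frac{|\theta_k|^2}2,\qquad F=\sum_k\frac{w_k}we^{z_k},\qquad r_k=\frac{w_ke^{z_k}}{wF},$$
$$\bar\theta=\sum_kr_k\theta_k,\qquad q=\sum_kr_k|\theta_k|^2,\qquad\bar z=\sum_kr_kz_k .$$
Then $S=\{\max_kz_k\le0\}$, $F\ge1$, and
$$-\nabla V=-x+\bar\theta,\qquad\nabla\log F=\bar\theta,\qquad\nabla^2\log F=\mathrm{Cov}_r(\theta),\qquad|\bar\theta|^2\le q\le R^2 .$$
Since $\bar z=\log(wF)+\sum_kr_k\log(r_k/w_k)$, we also have
$$\log F-\log(1/w)\le\bar z\le\max_kz_k\le\log F.\tag{5}$$
We will use that any $n$ standard normal variables satisfy $\mathbb E\max_k\zeta_k^2\le4\log(2n)$. This follows from $\mathbb Ee^{\zeta_k^2/4}=\sqrt2$ and Jensen's inequality.

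### C.1 Proof of Theorem 3

After changing $C$, we may assume that $R$ exceeds a large constant and that $h\le R^{-2}$. First let $h>0$. Put $\ell=\log(2/w)$, and choose an integer $J$ with $t=Jh\in[3\log R,4\log R]$.

**Comparison with one component.** Let $Q_0$ be LMC for $\gamma=\mathcal N(0,I)$. From $x$, its $j$th iterate has the form $Y_j=a_jx+s_j\xi$, where $\xi\sim\gamma$ and
$$a_j=(1-h)^j,\qquad s_j^2=\frac{1-a_j^2}{1-h/2}\le4(1-a_j).$$
Write $\langle\theta_k,\xi\rangle=|\theta_k|\zeta_k$ with $\zeta_k$ standard normal. For $x\in S$ and $j\ge1$,
$$z_k(Y_j)\le-\frac{1-a_j}2|\theta_k|^2+s_j|\theta_k|\zeta_k\le-\frac{1-a_j}4|\theta_k|^2+4\zeta_k^2 .$$
Average with weights $r_k(Y_j)$, and use $\bar z\ge-\ell$ from (5). Since $n\le1/w$, this gives
$$\mathbb Eq(Y_j)\le\frac{68\ell}{1-a_j}\le\frac{136\ell}{\min(1,jh)} .$$
By the chain rule, for $x\in S$,
$$\mathrm{KL}\big(Q_0^J(x,\cdot)\|Q^J(x,\cdot)\big)\le\frac h4\sum_{j<J}\mathbb Eq(Y_j)\le\frac14+\frac14\int_0^t\min\Big\{R^2,\frac{136\ell}{\min(1,s)}\Big\}ds\le C\ell\log R .$$
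For arbitrary $x$, the same divergence is at most $tR^2/4\le R^2\log R$.

**Access.** Let $\mathcal B=\{|x|\le R^2\}$. For $x\in\mathcal B$ we have $|a_Jx|\le1/R$ and $|s_J^2-1|\le R^{-2}$. Since $d\le R^2$, it follows that $\mathrm{KL}(Q_0^J(x,\cdot)\|\gamma)\le R^{-2}$. By Pinsker's inequality, $Q_0^J(x,G)\ge1/4$ whenever $\gamma(G)\ge1/2$. Data processing for the event $G$ then gives
$$Q^J(x,G)\ge\exp\big(-4\,\mathrm{KL}(Q_0^J(x,\cdot)\|Q^J(x,\cdot))-4\log2\big).$$
So under $Q^J$, the set $A=S\cap\mathcal B$ has $p$-access to $\gamma$ and $\mathcal B$ has $p'$-access to $\gamma$, where
$$p=e^{-C\ell\log R},\qquad p'=e^{-5R^2\log R}.$$

**Tails.** Each LMC iterate is a convex combination of $x_*$ and values of $\bar\theta$, plus a centered Gaussian with covariance at most $2I$. Gaussian concentration gives $\nu_T(\mathcal B^c)\le e^{-R^4/8}$, and the same bound holds for $\pi(\mathcal B^c)$. In particular, $\pi(A)\ge\pi(S)/2$.

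**Conclusion.** Since $\|\nabla^2V\|_F\le\sqrt d+R^2$, the proof of Lemma 1(1) gives $b(P_t,Q^J)\le2tR^4h$. By (1), (3) and the choice of $\Lambda$,
$$\int_A\big(\sqrt{u/m}-1\big)^2d\pi\le\frac tp\Big(4R^4h+\frac1T\Big)\le\frac{\varepsilon^2\pi(A)}{16}.$$
Hence $\mathrm{err}_A(\nu_T)\le\varepsilon/4$ and $\nu_T(A)\ge m\pi(A)/2$. Here $m$ is a $\gamma$-median of $u'$, so
$$m\ge(\nu_TQ^J)(\{u'\le m\})\ge p'\,\nu_T(\mathcal B)\ge p'/2 .$$
Thus $\nu_T(A)\ge p'\pi(S)/8$. Since $\varepsilon\pi(S)\ge e^{-R^2}$, the tail bounds show that both $\nu_T|S$ and $\pi|S$ give $S\setminus A$ mass at most $\varepsilon/4$. The triangle inequality yields $\mathrm{err}_S(\nu_T)\le\varepsilon$.

The case $h=0$ follows by letting $h\downarrow0$. The drift is Lipschitz, so the stopped Euler scheme converges in law to $X_\tau$. The boundary of $S$ is null, and total variation is lower semicontinuous under weak convergence. $\square$

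### C.2 Proof of Theorem 4

**Construction.** Put
$$\ell=\log n,\qquad M=\lfloor\log_8R\rfloor,\qquad D=8^M,\qquad\lambda=M\ell .$$
Asymptotics are as $n\to\infty$, uniformly in $R$. We have $M\le n^{0.04}$, $\lambda=o(2^M)$ and $\log R=o(\lambda)$.

Let $e_0,\dots,e_{n-1}$ be the standard basis, and denote coordinates by superscripts. Divide $\{1,\dots,n-1\}$ into groups $1,\dots,M$, each of size at least $n^{0.96}/2$. Set $\theta_0=0$ and $x_*=De_0$. For $k$ in group $j$, set
$$b_k=2^{(M+j)/2},\qquad\beta_k=\frac{b_k^2/2-1}D\in(0,2^{-M}),\qquad\theta_k=b_ke_k+\beta_ke_0 .$$
All these points have norm at most $R$. Let $S$ be the cell of $\theta_0$. A union bound gives $\mathcal N(0,I)(S)\ge1-ne^{-2^M/4}$, so $\pi(S)\ge1/(2n)$. Also $z_k(x_*)\le-1$ for $k\ge1$, so $S$ contains the ball of radius $1/R$ around $x_*$.

Write $X_t=e^{-t}x_*+Y_t+H_t$, where
$$Y_t=\sqrt2\int_0^te^{s-t}dB_s,\qquad H_t=\int_0^te^{s-t}\bar\theta(X_s)\,ds .$$
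All coordinates of $H_t$ are nonnegative, and $H_t^0\le1$.

**Step 1: a typical event for the noise.** The intervals $W_j=[4\ell\,2^{-M-j},5\ell\,2^{-M-j}]$ are disjoint and lie in $[0,o(1)]$. Let $W$ be their union, and define the seminorm
$$\|y\|_*^2=\int_W\max_{k\ge1}|y_t^k|^2\,\frac{dt}{t^2}.$$
Hardy's inequality $\int_0^1(t^{-1}\int_0^t|f|)^2dt\le4\int_0^1|f|^2$ implies
$$\Big\|\,t\mapsto\int_0^te^{s-t}f_s\,ds\,\Big\|_*\le2\|f\|_{L^2[0,1]} .\tag{6}$$
Let $E$ be the event that all of the following hold:

1. $|Y_t^0|\le2^M$ for $t\le1$.
2. Each group $j$ contains an index $k$ with $b_kY_t^k\ge3.7\ell$ throughout $W_j$.
3. $\|Y\|_*\le6\sqrt\lambda$.

Each condition fails with probability at most $e^{-\lambda}$. For the first, this follows from the Gaussian maximal inequality.

For the second, let $t_j$ be the left endpoint of $W_j$. The variable $b_kY_{t_j}^k$ is centered Gaussian with variance $(8+o(1))\ell$, so it exceeds $3.8\ell$ with probability $n^{-0.9025+o(1)}$. On $W_j$, the process $b_k(e^{t-t_j}Y_t^k-Y_{t_j}^k)$ is an independent martingale with terminal variance $O(\ell)$. It stays in $[-0.05\ell,0.05\ell]$ with probability at least $1/2$. Thus each index in the group succeeds independently with probability at least $n^{-0.905}$. The failure probability is at most $M\exp(-n^{0.055}/2)\le e^{-\lambda}$.

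For the third, $\mathrm{Var}\,Y_t^k\le2t$ gives
$$\mathbb E\|Y\|_*^2\le8M\log(5/4)\log(2n)\le4\lambda .$$
By (6), $\|Y\|_*$ is $2\sqrt2$-Lipschitz in $B$ for the Cameron–Martin norm. Gaussian concentration gives $\Pr(\|Y\|_*>2\sqrt\lambda+s)\le e^{-s^2/16}$. Take $s=4\sqrt\lambda$.

**Step 2: a lower bound on $\int q$.** On $E$, for $t\le1$ and $k\ge1$,
$$\Big|z_k(X_t)-b_kX_t^k+(1-e^{-t})\frac{b_k^2}2\Big|=\Big|\beta_k(Y_t^0+H_t^0)-e^{-t}-\frac{\beta_k^2}2\Big|\le3 .\tag{7}$$
For $t\in W_j$, the successful index has $X_t^k\ge Y_t^k$, so $z_k(X_t)\ge3.7\ell-2.5\ell-3$. By (5), $\bar z(X_t)\ge0.2\ell-3$. On the other hand, (7) gives
$$\bar z(X_t)\le\sqrt{q(X_t)}\,\max_{k\ge1}|X_t^k|+3 .$$
Hence $\sqrt{q(X_t)}\max_{k\ge1}|X_t^k|\ge0.1\ell$ on $W$.

Let $\mathcal A=\int_0^1q(X_t)\,dt$. Integrate the last inequality against $dt/t$ on $W$, and apply Cauchy–Schwarz and (6):
$$\frac\lambda{50}\le\sqrt{\mathcal A}\,\|X\|_*\le\sqrt{\mathcal A}\,\big(6\sqrt\lambda+2\sqrt{\mathcal A}\big).$$
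Therefore $\mathcal A\ge c_1\lambda$ on $E$, where $c_1=400^{-2}$.

**Step 3: the diffusion rarely reaches the bulk of $S$.** Let $\mathcal L$ be the generator and $\Phi=F^{-1/4}$. Direct calculation gives $\mathcal L\log F=q/2-\bar z$. Using $|\bar\theta|^2\le q$,
$$\mathcal L\Phi+\frac q{32}\Phi\le\frac\Phi4\Big(\bar z-\frac q8\Big).$$
If the right side is positive, then $z_k>|\theta_k|^2/8$ for some $k\ge1$, so $\log F\ge2^M/4$. In that case it is at most $\frac14F^{-1/4}\log F\le F^{-1/8}\le e^{-\lambda}$. The bound $e^{-\lambda}$ thus holds everywhere.

Put $U_t=\frac1{32}\min\{\int_0^tq(X_s)\,ds,\ c_1\lambda\}$. We have $\Phi\le1$, and $\nabla\Phi$ is bounded, so Itô's formula gives
$$\mathbb E\big[\Phi(X_t)e^{U_t}\big]\le1+t\,e^{-\lambda}e^{c_1\lambda/32}\le1+t .$$
On $S$ we have $\Phi\ge n^{-1/4}$. By Step 2, for $t\ge1$,
$$\Pr(X_t\in S,\ E)\le(1+t)\,n^{1/4}e^{-c_1\lambda/32}.$$
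For $t\le1$, the event $E$ implies $X_t^0\ge D/e-2^M>D/4$. So the set $G=S\cap\{x^0\le D/4\}$ satisfies
$$\Pr(X_t\in G)\le(1+t)e^{-c_2\lambda}\quad\text{for all }t\ge0,\qquad c_2=c_1/64 .$$
In contrast, $\pi(G|S)=1-o(1)$, because every mean has zeroth coordinate at most $1$.

**Step 4: the initial visit dominates.** On the ball of radius $1/R$ around $x_*$, we have $\mathcal L|x-x_*|^2\le3n$. By optional stopping, $X$ remains in this ball until $t_0=1/(6R^3)$ with probability at least $1/2$. Hence
$$\nu_T(S)\ge\tfrac12\big(1-e^{-t_0/T}\big)\ge\frac{t_0}{2(1+T)},\qquad\nu_T(G|S)\le12R^3(1+T)^2e^{-c_2\lambda}.$$
The last expression is $o(1)$ for $T\le e^{c_2\lambda/4}$. Since $\lambda=\Theta(\log n\log R)$, the theorem follows. $\square$

### C.3 Proof of Proposition 3

Here $S=\{x^1+x^2\ge0\}$, and the drift is
$$-(x^1,2x^2)+(R,R)\tanh\big(R(x^1+x^2)\big).$$
Let $Y_t^i=\sqrt2\int_0^te^{i(s-t)}dB_s^i$ for $i=1,2$. Then $U_t=(X_t^1+X_t^2)/R$ satisfies
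$$U_t=-20e^{-t}+21e^{-2t}+\int_0^t\big(e^{s-t}+e^{2(s-t)}\big)\tanh(R^2U_s)\,ds+\frac{Y_t^1+Y_t^2}R .$$
By a union bound over unit intervals, both $|Y^1|$ and $|Y^2|$ stay below $R/100$ up to time $t$, except with probability $C(1+t)e^{-cR^2}$. While they do, the following hold.

- For $t\le1/100$, we have $U_t>0$.
- For $t\le1$, we have $X_t^1\le-20R/e+1.01R<0$.
- For $1\le t\le2$, we have $U_t\le-2.3+1.5+0.02<-1/2$.
- For $t\ge2$, suppose $U\le-1/2$ on $[1,t]$. Then the hyperbolic tangent is at most $-0.99$ there. The integral over $[1,t]$ is at most $-1$, the integral over $[0,1]$ is at most $0.3$, and the first two terms have negative sum. Thus $U_t\le-0.68$, and by continuity $U$ never returns to $-1/2$.

So $G=S\cap\{x^1\ge0\}$ has $\nu_T(G)\le C(1+T)e^{-cR^2}$, whereas $\nu_T(S)\ge c/(1+T)$. Since $\pi(G|S)\to1$ as $R\to\infty$, the claim follows after decreasing $c$. $\square$

## Appendix D. Proofs for Gibbs sampling

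The law $\nu_N$ is positive by irreducibility, and $\nu_NP\le(1+1/N)\nu_N$.

**Proof of Theorem 5.** Laziness makes $P$ positive semidefinite. Keeping only the edges inside $S$ in the Dirichlet form gives (2) with $\Gamma=1/\alpha$. Mutual information is at most entropy, so we may take $\mathcal I=d$.

Apply Proposition 2 with $K=P$ and $n_0=\lceil400d/(\alpha\eta^2)\rceil$. Proposition 1, with both kernels equal to $P^j$ and $b=0$, gives
$$\mathrm{err}_A(\nu_N)^2\le\frac{n_0/N}{(\eta/8)(\pi(S)/2)} .\qquad\square$$

**Proof of Theorem 6.** Let $M$ attain $a_S$, and let $N\ge32a_S/\pi(S)$. Then $N\ge2M$, and summing a geometric series gives $\nu_NK_M\le\frac N{N-M}\nu_N$. Proposition 1, with both kernels equal to $K_M$, yields
$$\mathrm{err}_S(\nu_N)^2\le\frac{2M}{N\,p_M\,\pi(S)}\le\frac1{16}.$$

Conversely, let $N=N_S$, $x\in S$, and $\pi(G|S)\ge1/2$. Conditional mixing from the point $x$ gives
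$$K_N(x,G)\ge\frac{K_N(x,S)}4\ge\frac1{4(N+1)} .$$
Hence $a_S\le4N(N+1)\le8N_S^2$. $\square$
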